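\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\re}{\mathrm{real}}
\newcommand{\dt}{\mathrm{DT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks[2]

\begin{document}

\title{Horizon-Free Performance Bounds for Digital Twin-driven Reinforcement Learning: The Exact Minimax Regret under the Bisimulation Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy trained in a digital twin (DT) loses performance when it is deployed in the real environment. The best known guarantee in terms of the DT bisimulation metric (DT-BSM) bounds the regret by $(2D+(1+\gamma)\epsilon)/(1-\gamma)$, where $D$ is the largest DT-BSM between a state and its twin, $\epsilon$ is the regret inside the DT, and $\gamma$ is the discount factor. In this paper, we remove the horizon $1/(1-\gamma)$ from both terms by deploying the policy through a memoryless state mapping. If the DT-BSM is known to accuracy $\eta$, the regret is at most $2D+\epsilon+\frac{2\gamma}{1-\gamma}\min\{\eta,D\}$. We prove that this is the exact minimax regret for all values of the four parameters, even against controllers that learn online. For deployment without a mapping, we determine the exact worst case under both the DT-BSM and its total variation version, and the latter improves the known bound by a factor of the horizon. Finally, we give a polynomial-time bound that is tight on every instance up to one horizon factor on $\epsilon$, and show that this factor cannot be reduced unless $\mathrm{P}=\mathrm{NP}$.
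\end{abstract}

\begin{IEEEkeywords}
Digital twin, Markov decision process (MDP), policy transfer, bisimulation metric, minimax regret.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{xploration} in a live wireless network degrades the service of its users. Reinforcement learning agents for tasks such as admission control are therefore often trained in a digital twin (DT) and deployed afterwards. Since no twin is exact, the operator needs to know in advance how much the deployed policy can lose.

Tao, Xu, and You \cite{TXY} addressed this question with the DT bisimulation metric (DT-BSM), which compares the Markov decision processes (MDPs) of the twin and of the network. Their main theorem bounds the deployment regret by a model term plus a training term. Both terms are multiplied by the horizon $1/(1-\gamma)$, although each already measures an error accumulated over time. At $\gamma=0.99$, both errors are amplified about two hundred times.

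We determine when this amplification can be avoided. The contributions are as follows.
\begin{itemize}
\item We prove that a memoryless state mapping removes the horizon from both terms. Removing it from the training term requires no knowledge of the real MDP.
\item We prove a matching lower bound, including all constants, for every accuracy with which the DT-BSM may be known.
\item For a policy deployed unchanged, we replace both inequalities of the main theorem of \cite{TXY} by smaller bounds that are attained for all parameter values.
\item We give an instance-wise bound for unchanged policies, show that its one remaining horizon factor is computationally necessary, and estimate it from samples.
\end{itemize}

\subsection{Related Works}
Bisimulation metrics for MDPs are due to Ferns \textit{et al.} \cite{Ferns}, and Phillips \cite{Phillips} applied them to policy transfer. The bound of \cite{TXY} was later extended to different state spaces \cite{GBSM} and different action spaces \cite{GBSM2}. These two works already deploy the policy through a state mapping, and they optimize their bound by sending each real state to the nearest source state. The coefficients remain $2/(1-\gamma)$ and $(1+\gamma)/(1-\gamma)$, which are the best we know of. We show that no analysis of the nearest-state mapping can remove the horizon.

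Our mapping maximizes value minus distance. For an optimal source policy and an exact metric, this is the idea of the pessimistic transfer rule of Castro and Precup \cite{CP}. As noted in \cite{TXY}, their guarantee concerns a single transferred action and not the return of the transferred policy. What is new here is the long-run guarantee, its form for arbitrary policies and inexact metrics, and its optimality. Feedback built from an inf-convolution is also classical in nonlinear control \cite{CLSS}. Policy refinement \cite{HSA} transfers guarantees by running the abstract model alongside the real one, which requires memory and a coupling of the two transition kernels.

For unchanged policies, we use the action-gap argument of Singh and Yee \cite{SY} and the overlap argument behind the simulation lemma \cite{KS,LP}. The simulation lemma already suggests the order of our total variation bound. Our contribution there is the exact worst case for the quantity defined in \cite{TXY}. Worst-case evaluation over sets of actions appears in \cite{FP}, and hardness results for other robust MDP problems appear in \cite{PCG,Kit}.

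\subsection{Outline}
Section~\ref{sec:prob} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:map} analyzes the state mapping and proves its optimality. Section~\ref{sec:direct} treats direct transfer, and Section~\ref{sec:inst} gives the instance-wise bound. Section~\ref{sec:num} compares the bounds numerically and Section~\ref{sec:con} concludes. The hardness proof is in the Appendix.

\section{Problem Description}\label{sec:prob}
The real MDP is $\langle\cS,\cA,\PP,R,\gamma\rangle$ and the DT MDP is $\langle\cS,\cA,\PP',R',\gamma\rangle$, with $\cS$ and $\cA$ finite and $\gamma\in(0,1)$. We write
\[
H=1/(1-\gamma),\qquad\text{so that}\qquad \gamma H=H-1.
\]
Let $\PP_{s,a}=\PP(\cdot|s,a)$, and let $\PP_{s,a}V$ be the mean of $V$ under this distribution. The norm $\|\cdot\|$ is the maximum norm, and $[k]=\{1,\dots,k\}$.

As in \cite{TXY}, a policy is a map $\pi:\cS\to\cA$. Its values are $V^\pi_\re$ and $V^\pi_\dt$. The optimal values and action values are $V^*$ and $Q^*$, with the same subscripts. The sub-optimality, or regret, of $\pi$ in each MDP is
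\[
L^\pi_\re=V^*_\re-V^\pi_\re,\qquad L^\pi_\dt=V^*_\dt-V^\pi_\dt .
\]

The DT-BSM between a real state $s$ and a DT state $t$ is defined by
\begin{align}\label{eq:dbar}
\bar d(s,t)=\max_a\big\{&|R(s,a)-R'(t,a)|\notag\\
&+\gamma W_1(\PP_{s,a},\PP'_{t,a};\bar d)\big\},
\end{align}
where $W_1(P,Q;d)$ is the least mean of $d$ over all couplings of $P$ and $Q$. The right-hand side is a $\gamma$-contraction in $\bar d$, so the solution is unique. With $\mathrm{TV}$ denoting total variation distance, put
\begin{align*}
R_{\max}&=\max_{s,t,a}|R(s,a)-R'(t,a)|,\qquad D=\max_s\bar d(s,s),\\
\Delta&=\max_{s,a}\big\{|R(s,a)-R'(s,a)|\\
&\qquad\qquad+\gamma HR_{\max}\mathrm{TV}(\PP_{s,a},\PP'_{s,a})\big\}.
\end{align*}
Thus $\Delta$ is the maximum of the modified DT-BSM $d_{\mathrm{TV}}$ of \cite{TXY}. For $\epsilon=\|L^\pi_\dt\|$, Theorem~1 of \cite{TXY} states that
\begin{align}
\|L^\pi_\re\|&\le 2HD+(1+\gamma)H\epsilon\label{eq:old1}\\
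&\le 2H^2\Delta+(1+\gamma)H\epsilon.\label{eq:old2}
\end{align}

We call the use of $\pi$ itself in the real MDP \emph{direct transfer}. Following \cite{GBSM}, we also consider \emph{mapped transfer}, which plays $\pi(f(s))$ at state $s$ for some $f:\cS\to\cS$. Our goal is the best possible guarantee for each.

\section{Main Results}\label{sec:main}
Suppose that the operator knows the DT MDP, the number $D$, and an estimate $\hat d$ with $\|\hat d-\bar d\|\le\eta$. The value $\eta=\infty$ means that no estimate is available. Let $d'$ be the bisimulation metric of the DT, that is, the solution of \eqref{eq:dbar} when both MDPs are the DT MDP.

\begin{defi}\label{def:map}
Let $h=\min\{\hat d+\eta,\ d'+D\}$ entrywise. The pessimistic state mapping of $\pi$ is
\begin{equation}\label{eq:map}
f(s)\in\operatorname*{arg\,max}_{t}\big\{V^\pi_\dt(t)-h(s,t)\big\},
\end{equation}
with ties broken arbitrarily.
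\end{defi}

\begin{theorem}\label{thm:main}
For every policy $\pi$ with $\|L^\pi_\dt\|\le\epsilon$,
\begin{equation}\label{eq:main}
\|L^{\pi\circ f}_\re\|\le 2D+\epsilon+\frac{2\gamma}{1-\gamma}\min\{\eta,D\}.
\end{equation}
\end{theorem}

For $\eta=0$ the bound is $2D+\epsilon$, which is smaller than \eqref{eq:old1} by a factor of at least $H$. It is at most $4D+\epsilon$ whenever $\eta\le(1-\gamma)D$. For $\eta=\infty$, the mapping depends only on the DT and $\pi$, and the bound is $2HD+\epsilon$.

To state optimality, we allow a much larger class of deployment rules. A \emph{controller} is given the DT MDP, $\pi$, $D$, $\eta$, and $\hat d$. It may randomize and may use the whole history of real states, actions, and rewards. Its only restriction is to play actions in $\pi(\cS)$. Some restriction is needed when $\epsilon>0$, since the controller could otherwise discard $\pi$ and solve the DT again.

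\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$, $D,\epsilon\ge0$, $\eta\in[0,\infty]$, and $\xi>0$. There are a DT MDP, a policy $\pi$ with $\|L^\pi_\dt\|=\epsilon$, a matrix $\hat d$, and a finite family of real MDPs, each with $\max_s\bar d(s,s)=D$ and $\|\hat d-\bar d\|\le\eta$, such that every controller has regret at least
\[
2D+\epsilon+\frac{2\gamma}{1-\gamma}\min\{\eta,D\}-\xi
\]
from some state of some member of the family. If $\epsilon=0$, then $\pi(\cS)=\cA$, so the controller is unrestricted.
\end{theorem}

The next theorem has exactly the hypotheses of \eqref{eq:old1} and \eqref{eq:old2}. Let $\tau=\max_{s,a}\mathrm{TV}(\PP_{s,a},\PP'_{s,a})$ and $\beta=\gamma H\tau$, with the convention $1/0=\infty$.

\begin{theorem}\label{thm:direct}
For every policy $\pi$ with $\|L^\pi_\dt\|\le\epsilon$,
\begin{align}
\|L^\pi_\re\|&\le H(2D+\epsilon),\label{eq:new1}\\
\|L^\pi_\re\|&\le\big(2+\min\{\beta,1/\beta\}\big)H\Delta+(1+\beta)\epsilon.\label{eq:new2}
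\end{align}
Equality is attained in \eqref{eq:new1} for every $(\gamma,D,\epsilon)$, and in \eqref{eq:new2} for every $(\gamma,\Delta,\tau,\epsilon)$.
\end{theorem}

Since $\beta\le H-1$, the bound \eqref{eq:new2} is at most $\min\{3,1+H\}H\Delta+H\epsilon$. Both coefficients are smaller than those of \eqref{eq:old2} for every $\gamma$, and the first is of order $H$ instead of $H^2$.

A worst-case bound may still be loose for a particular twin. For a given pair of MDPs, the best policy-independent bound for direct transfer is
\[
\Phi(\epsilon)=\max\big\{\|L^\pi_\re\|:\ \|L^\pi_\dt\|\le\epsilon\big\}.
\]

\begin{theorem}\label{thm:inst}
Let the two MDPs and $\epsilon\ge0$ be given explicitly by rational numbers.

(a) One can compute in polynomial time a number $B(\epsilon)$ with
\begin{equation}\label{eq:B}
\Phi(\epsilon)\le B(\epsilon)\le\min\big\{\Phi(H\epsilon),\,H\Phi(\epsilon),\,H(2D+\epsilon)\big\}.
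\end{equation}

(b) Fix a rational $\gamma$ and constants $\lambda,\mu$ with
\begin{equation}\label{eq:range}
1\le\lambda<H,\qquad 1\le\mu<\frac{H(H+1-\lambda)}{2H-\lambda}.
\end{equation}
It is NP-hard to compute a number in $[\Phi(\epsilon),\,\mu\Phi(\lambda\epsilon)]$, even when $R=R'$.
\end{theorem}

In particular, $B(0)=\Phi(0)$. The range \eqref{eq:range} contains $\mu=1$ for every $1\le\lambda<H$, so the factor $H$ in $\Phi(H\epsilon)$ is optimal unless $\mathrm P=\mathrm{NP}$. It also contains $\lambda=\mu=H/3$ when $H\ge3$. Hence no efficiently computable replacement for the DT-BSM is tight for direct transfer up to factors independent of $\gamma$, unless $\mathrm P=\mathrm{NP}$.

\section{Pessimistic State Mapping}\label{sec:map}
In this section, we recall the properties of the DT-BSM that we need and prove Theorems~\ref{thm:main} and~\ref{thm:lower}.

\subsection{Properties of DT-BSM}
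\begin{lemma}[\cite{TXY,GBSM}]\label{lem:known}
For all states $s$ and $t$:
\begin{enumerate}
\item[(i)] $|V^*_\re(s)-V^*_\dt(t)|\le\bar d(s,t)\le HR_{\max}$;
\item[(ii)] $D\le H\Delta$;
\item[(iii)] $d'(s,s)=0$ and $|\bar d(s,t)-d'(s,t)|\le\bar d(s,s)$.
\end{enumerate}
\end{lemma}
Items (i) and (ii) are Corollary~1, Theorem~3, and Lemma~5 of \cite{TXY}. Item (iii) follows from the symmetry and the inter-MDP triangle inequality of \cite{GBSM}. Equivalently, $\bar d$ and $d'$ are restrictions of the pseudometric of \cite{Ferns} on the disjoint union of the two MDPs.

Averaging over an optimal coupling also gives the following. If two functions satisfy $G(v)-F(u)\le\bar d(u,v)$ for all $u,v$, then
\begin{equation}\label{eq:dual}
\PP'_{t,a}G-\PP_{s,a}F\le W_1(\PP_{s,a},\PP'_{t,a};\bar d).
\end{equation}

\subsection{Horizon-Free Performance Bound}
The DT-BSM compares two trajectories that take the same actions. Under direct transfer, the trajectories can reach different states, where $\pi$ acts differently, and the error is then paid again at every step. We avoid this by working with the envelope
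\[
U(s)=\max_t\big\{V^\pi_\dt(t)-\bar d(s,t)\big\}.
\]

\begin{lemma}\label{lem:step}
For all $s,t$ and $a=\pi(t)$,
\[
R(s,a)+\gamma\PP_{s,a}U\ge V^\pi_\dt(t)-\bar d(s,t).
\]
\end{lemma}
\begin{proof}
By the definition of $U$, we have $V^\pi_\dt(v)-U(u)\le\bar d(u,v)$ for all $u,v$. Therefore
\begin{align*}
&V^\pi_\dt(t)-R(s,a)-\gamma\PP_{s,a}U\\
&\overset{(a)}{=}R'(t,a)-R(s,a)+\gamma\big(\PP'_{t,a}V^\pi_\dt-\PP_{s,a}U\big)\\
&\overset{(b)}{\le}|R(s,a)-R'(t,a)|+\gamma W_1(\PP_{s,a},\PP'_{t,a};\bar d)\\
&\overset{(c)}{\le}\bar d(s,t).
\end{align*}
Step $(a)$ is the Bellman equation of $\pi$ in the DT, step $(b)$ is \eqref{eq:dual}, and step $(c)$ is \eqref{eq:dbar}.
\end{proof}

\begin{lemma}\label{lem:point}
Let $h$ be any matrix with $\bar d\le h\le\bar d+\kappa$, and define $f$ by \eqref{eq:map}. Then, for every $s$,
\[
L^{\pi\circ f}_\re(s)\le\min_t\big\{\bar d(s,t)+h(s,t)+L^\pi_\dt(t)\big\}+\gamma H\kappa .
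\]
\end{lemma}
\begin{proof}
Let $U_h(s)=\max_t\{V^\pi_\dt(t)-h(s,t)\}$, so that $U_h\ge U-\kappa$. Let $T$ be the Bellman operator of $\pi\circ f$ in the real MDP. Lemma~\ref{lem:step} with $t=f(s)$ gives
\[
(TU)(s)\ge V^\pi_\dt(f(s))-\bar d(s,f(s))\ge U_h(s).
\]
The operator $T$ is monotone, and $T(F-c)=TF-\gamma c$ for constants $c$. Hence
\[
TU_h\ge TU-\gamma\kappa\ge U_h-\gamma\kappa .
\]
By induction, $T^nU_h\ge U_h-(\gamma+\dots+\gamma^n)\kappa$. Letting $n\to\infty$, we obtain, for all $s$ and $t$,
\[
V^{\pi\circ f}_\re(s)\ge V^\pi_\dt(t)-h(s,t)-\gamma H\kappa .
\]
Subtract this from $V^*_\re(s)\le V^*_\dt(t)+\bar d(s,t)$, which holds by Lemma~\ref{lem:known}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By assumption, $\bar d\le\hat d+\eta\le\bar d+2\eta$. By Lemma~\ref{lem:known}(iii), $\bar d\le d'+D\le\bar d+2D$. So the matrix $h$ of Definition~\ref{def:map} satisfies the hypothesis of Lemma~\ref{lem:point} with $\kappa=2\min\{\eta,D\}$. Moreover, $h(s,s)\le d'(s,s)+D=D$. Taking $t=s$ in that lemma gives \eqref{eq:main}.
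\end{proof}

The same proof works with any known upper bound in place of $D$. It also covers stochastic policies, by averaging over $a\sim\pi(\cdot|t)$ in the proof of Lemma~\ref{lem:step}.

Lemmas~\ref{lem:step} and~\ref{lem:point} never identify a real state with a DT state, and Lemma~\ref{lem:known}(i) holds for different state spaces \cite{GBSM}. Taking $h=\bar d$ gives the following.

\begin{corol}\label{cor:diff}
Let the two MDPs have possibly different state spaces, and let $\|L^\pi_\dt\|\le\epsilon$. With $h=\bar d$ in \eqref{eq:map},
\[
\|L^{\pi\circ f}_\re\|\le2\max_s\min_t\bar d(s,t)+\epsilon .
\]
\end{corol}
The bound of \cite{GBSM} for the nearest-state mapping involves the same two quantities, with coefficients $2H$ and $(1+\gamma)H$.

\subsection{Minimax Optimality}
We construct real states that are each equivalent to some DT state, while the estimate $\hat d$ does not reveal which one.

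\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\zeta=\min\{\eta,D\}$ and let $k$ be large. We first take $\epsilon=0$.

\emph{Construction.} The actions are $[k]$, and the states are $o,u_1,\dots,u_k,v_1,\dots,v_k$. Transitions do not depend on the action. Let $e_j(a)=1$ if $a=j$, and $e_j(a)=-1$ otherwise.

In the DT, every state moves to a uniformly random $v_j$, and
\[
R'(o,\cdot)=R'(u_i,\cdot)=0,\qquad R'(v_j,\cdot)=\zeta e_j .
\]
The policy with $\pi(v_j)=j$ and $\pi(o)=\pi(u_i)=1$ is optimal in the DT and uses every action.

A real MDP is indexed by $\theta_0\in[k]$ and a permutation $(\theta_1,\dots,\theta_k)$ of $[k]$. The state $o$ and each $u_i$ move uniformly to $\{u_1,\dots,u_k\}$, and each $v_j$ moves uniformly to $\{v_1,\dots,v_k\}$. The rewards are
\[
R(o,\cdot)=De_{\theta_0},\quad R(u_i,\cdot)=\zeta e_{\theta_i},\quad R(v_j,\cdot)=\zeta e_j .
\]

\emph{The metric.} Let $d_1(s,t)=\max_a|R(s,a)-R'(t,a)|$. We have $d_1(u_i,v_{\theta_i})=d_1(v_j,v_j)=0$. Coupling along these pairs shows that every Wasserstein term in \eqref{eq:dbar} vanishes under the cost $d_1$. Thus $d_1$ solves \eqref{eq:dbar}, and $\bar d=d_1$. Its diagonal entries are $D$, $\zeta$, and $0$, so their maximum is $D$.

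Set $\hat d(o,\cdot)=D$, and $\hat d(s,\cdot)=\zeta$ for $s\ne o$. This matrix does not depend on $\theta$. Since $\hat d(s,t)=\max_a|R(s,a)|$ and $|R'|\le\zeta$, we have $\|\hat d-\bar d\|\le\zeta\le\eta$.

\emph{The regret.} Draw $\theta_0$ and the permutation independently and uniformly, and start at $o$. Let $p_n$ be the probability that the controller plays the hidden index of the current state at time $n$, namely $\theta_0$ at $o$ and $\theta_i$ at $u_i$. Its mean regret is
\begin{equation}\label{eq:bayes}
2D(1-p_0)+2\zeta\sum_{n\ge1}\gamma^n(1-p_n).
\end{equation}
The inputs of the controller and the state sequence are independent of $\theta$. In particular, $p_0=1/k$.

For $1\le n\le k$, the state at time $n$ has been visited before with probability at most $(n-1)/k$. If it is new, then given the past and the indices of all earlier states, its index is uniform on at least $k-n+1$ values. Hence
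\[
p_n\le\frac{n-1}{k}+\frac1{k-n+1}.
\]
For each $n$, this tends to zero as $k\to\infty$, uniformly over controllers. So for large $k$, \eqref{eq:bayes} is at least $2D+2\gamma H\zeta-\xi$ for every controller. Some $\theta$ gives at least the mean regret.

\emph{Positive $\epsilon$.} Add an action $0$ with the same transitions and with
\[
R(s,0)=\max_{a\in[k]}R(s,a)+(1-\gamma)\epsilon,
\]
and define $R'(s,0)$ in the same way. Two maxima differ by at most the largest difference of their entries, so $d_1$ and $\bar d$ do not change. Both optimal value functions increase by exactly $\epsilon$. Neither $\pi$ nor the controller plays $0$. Thus $\|L^\pi_\dt\|=\epsilon$, and the regret of the controller increases by $\epsilon$.
\end{proof}

\section{Exact Bounds of Sub-optimality in Direct Transfer}\label{sec:direct}
In this section, we prove Theorem~\ref{thm:direct}. Define the action gap $g_\re(s,a)=V^*_\re(s)-Q^*_\re(s,a)\ge0$, and define $g_\dt$ likewise. The Bellman equations give
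\begin{equation}\label{eq:gap}
L^\pi_\re(s)=g_\re(s,\pi(s))+\gamma\PP_{s,\pi(s)}L^\pi_\re .
\end{equation}
Consequently,
\begin{equation}\label{eq:sand}
\max_sg_\re(s,\pi(s))\le\|L^\pi_\re\|\le H\max_sg_\re(s,\pi(s)).
\end{equation}
Both relations also hold in the DT.

\subsection{Performance Bound Using DT-BSM}
\begin{lemma}\label{lem:d1}
Inequality \eqref{eq:new1} holds, and it is attained for all $\gamma\in(0,1)$ and $D,\epsilon\ge0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:known}(i), we may apply \eqref{eq:dual} to $(F,G)=\pm(V^*_\re,V^*_\dt)$. With \eqref{eq:dbar}, this gives $|Q^*_\re(s,a)-Q^*_\dt(s,a)|\le\bar d(s,s)$. Hence
\begin{equation}\label{eq:gg}
g_\re(s,a)\le g_\dt(s,a)+2D .
\end{equation}
The left inequality of \eqref{eq:sand} in the DT gives $g_\dt(s,\pi(s))\le\epsilon$. The right inequality in the real MDP then gives \eqref{eq:new1}.

For equality, take $\cS=\{-1,0,1\}$, $\cA=\{1,2\}$, $r=D/(\gamma H)$, and $c=2D+\epsilon$. In both MDPs, the reward at state $s$ is $sr$ for action $1$ and $sr-c$ for action $2$, and the states $\pm1$ are absorbing. In the real MDP, state $0$ is absorbing as well. In the DT, state $0$ moves to $-1$ under action $1$ and to $1$ under action $2$. Then
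\begin{gather*}
\bar d(1,1)=\bar d(-1,-1)=0,\\
\bar d(0,\pm1)=Hr=D/\gamma,\qquad\bar d(0,0)=D .
\end{gather*}
Let $\pi(0)=2$ and $\pi(\pm1)=1$. Since $Q^*_\dt(0,1)=-D$ and $Q^*_\dt(0,2)=D-c=-D-\epsilon$, we have $\|L^\pi_\dt\|=\epsilon$. In the real MDP, $L^\pi_\re(0)=Hc=H(2D+\epsilon)$.
\end{proof}

When $D>0$, the unique DT state nearest to the real state $0$ in this example is $0$ itself. The nearest-state mapping therefore also suffers regret $H(2D+\epsilon)$.

\subsection{Performance Bound Using Total Variation Distance}
\begin{lemma}\label{lem:d2}
Inequality \eqref{eq:new2} holds, and it is attained for all $\gamma\in(0,1)$, $\Delta,\epsilon\ge0$, and $\tau\in[0,1]$.
\end{lemma}
\begin{proof}
Let $m=\max_s\{V^\pi_\dt(s)-V^\pi_\re(s)\}$. By Lemma~\ref{lem:known}(i),
\begin{equation}\label{eq:Lm}
\|L^\pi_\re\|\le D+\epsilon+m .
\end{equation}
For any two states $u$ and $v$, it follows that
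\begin{align*}
V^\pi_\dt(v)-V^\pi_\re(u)&\le V^*_\dt(v)-V^*_\re(u)+L^\pi_\re(u)\\
&\le HR_{\max}+D+\epsilon+m .
\end{align*}
Let $s$ attain $m$, let $a=\pi(s)$, and let $\tau_s=\mathrm{TV}(\PP_{s,a},\PP'_{s,a})$. Couple the two next states so that they agree with probability $1-\tau_s$. Then
\begin{align*}
m&\le|R(s,a)-R'(s,a)|+\gamma(1-\tau_s)m\\
&\quad+\gamma\tau_s(HR_{\max}+D+\epsilon+m)\\
&\le\Delta+\gamma m+\gamma\tau(D+\epsilon).
\end{align*}
Thus $m\le H\Delta+\beta(D+\epsilon)$, and \eqref{eq:Lm} gives
\[
\|L^\pi_\re\|\le H\Delta+(1+\beta)(D+\epsilon).
\]
The definition of $\Delta$ gives $\beta R_{\max}\le\Delta$. By Lemma~\ref{lem:known}(i) and (ii),
\[
D\le H\min\{\Delta,R_{\max}\}\le H\Delta/\max\{1,\beta\}.
\]
Since $(1+\beta)/\max\{1,\beta\}=1+\min\{\beta,1/\beta\}$, we obtain \eqref{eq:new2}.

For equality, take $\cS=\{0,1\}$, $\cA=\{1,2\}$, and
\[
r=\frac{\Delta}{\max\{1,\beta\}},\qquad c=\Delta+(1+\beta)\big(r+(1-\gamma)\epsilon\big).
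\]
In the real MDP, both states are absorbing, $R(s,1)=0$, and $R(s,2)=-c$. The DT is as follows.
\begin{itemize}
\item State $1$ is absorbing, and $R'(1,a)=R(1,a)+r$.
\item At state $0$, action $1$ earns $-r$ and stays.
\item At state $0$, action $2$ earns $-c+\Delta-\beta r$. It moves to state $1$ with probability $\tau$ and stays otherwise.
\end{itemize}
Since $0\le\Delta-\beta r\le r\le\Delta$, we have $R_{\max}=r$, and the pair has the prescribed values of $\Delta$ and $\tau$.

Always playing action $1$ has DT values $-Hr$ at state $0$ and $Hr$ at state $1$. Against these values, action $2$ at state $0$ is worth
\begin{align*}
&-c+\Delta-\beta r-\gamma Hr+2\beta r\\
&\qquad=-Hr-(1-\gamma+\gamma\tau)\epsilon .
\end{align*}
So action $1$ is optimal everywhere, and $g_\dt(0,2)=(1-\gamma+\gamma\tau)\epsilon$. Let $\pi(0)=2$ and $\pi(1)=1$. Then \eqref{eq:gap} in the DT gives $\|L^\pi_\dt\|=\epsilon$. In the real MDP, $L^\pi_\re(0)=Hc$, which is the right-hand side of \eqref{eq:new2}.
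\end{proof}
Lemmas~\ref{lem:d1} and~\ref{lem:d2} together prove Theorem~\ref{thm:direct}.

\section{Instance-wise Bound and Its Empirical Version}\label{sec:inst}
We now construct the bound of Theorem~\ref{thm:inst}(a). Part (b) is proved in the Appendix.

\begin{defi}
Let $\cA_\epsilon(s)=\{\pi(s):\|L^\pi_\dt\|\le\epsilon\}$, and let $\underline V$ solve
\[
\underline V(s)=\min_{a\in\cA_\epsilon(s)}\big\{R(s,a)+\gamma\PP_{s,a}\underline V\big\}.
\]
Define $B(\epsilon)=\|V^*_\re-\underline V\|$.
\end{defi}

\begin{proof}[Proof of Theorem~\ref{thm:inst}(a)]
Restrict the DT so that only action $a$ is available at $s$. The restricted MDP has a policy that is optimal at all states simultaneously. Hence $a\in\cA_\epsilon(s)$ if and only if its optimal value function is within $\epsilon$ of $V^*_\dt$. So $B(\epsilon)$ is found by solving $|\cS||\cA|+3$ MDPs, each of which is a linear program.

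The function $\underline V$ is the pointwise least real value among policies that choose from the sets $\cA_\epsilon(s)$, and one such policy $\sigma$ attains it. These policies include every $\pi$ with $\|L^\pi_\dt\|\le\epsilon$. Therefore $\Phi(\epsilon)\le B(\epsilon)=\|L^\sigma_\re\|$.

At each $s$, the action $\sigma(s)$ is used at $s$ by some policy with DT regret at most $\epsilon$. The left inequality of \eqref{eq:sand} for that policy, together with \eqref{eq:gg}, gives
\begin{align*}
g_\dt(s,\sigma(s))&\le\epsilon,\\
g_\re(s,\sigma(s))&\le\min\{\Phi(\epsilon),\,2D+\epsilon\}.
\end{align*}
Now apply the right inequality of \eqref{eq:sand} to $\sigma$. In the DT it gives $\|L^\sigma_\dt\|\le H\epsilon$, so $B(\epsilon)\le\Phi(H\epsilon)$. In the real MDP it gives the other two bounds in \eqref{eq:B}.
\end{proof}

The sets $\cA_\epsilon(s)$ depend only on the DT, so the real transitions enter through just two value functions. Let $\hat B(\epsilon)$ be obtained by replacing each $\PP_{s,a}$ with the empirical distribution $\hat\PP_{s,a}$ of $K$ independent samples.

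\begin{corol}
Suppose that the DT MDP and $R$ are known, and that $R$ takes values in an interval of length $\rho>0$. If
\[
K\ge\frac{2\gamma^2H^4\rho^2}{\xi^2}\ln\frac{4|\cS||\cA|}{\alpha},
\]
then $|\hat B(\epsilon)-B(\epsilon)|\le\xi$ with probability at least $1-\alpha$.
\end{corol}
\begin{proof}
Let $V$ be $V^*_\re$ or $\underline V$, and let $\hat V$ be its empirical version. The empirical Bellman operator is a $\gamma$-contraction, so
\[
\|\hat V-V\|\le\gamma H\max_{s,a}|\hat\PP_{s,a}V-\PP_{s,a}V| .
\]
The function $V$ is not random, and its range has length at most $H\rho$. By Hoeffding's inequality, each of the $2|\cS||\cA|$ deviations exceeds $\xi/(2\gamma H)$ with probability at most $2\exp(-K\xi^2/(2\gamma^2H^4\rho^2))$. A union bound completes the proof.
\end{proof}
This sample size is logarithmic in $|\cS|$, whereas the one given in \cite[Theorem~4]{TXY} for $d_{\mathrm{TV}}$ is quadratic in $|\cS|$.

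\section{Numerical Illustration}\label{sec:num}
Table~\ref{tab} evaluates the formulas above; it involves no simulation. The example in Lemma~\ref{lem:d1} with these parameters has regret exactly $300$ under both direct transfer and the nearest-state mapping. The pessimistic mapping with $\eta=0$ sends state $0$ to state $1$, and its regret in that example is zero.

\begin{table}[t]
\centering
\caption{Regret bounds for $\gamma=0.99$ and $D=\epsilon=1$}\label{tab}
\begin{tabular}{llr}
\toprule
Deployment & Result & Bound\\
\midrule
Direct & \cite[Theorem 1]{TXY} & $399$\\
Direct & Theorem~\ref{thm:direct} & $300$\\
Mapped, DT only ($\eta=\infty$) & Theorem~\ref{thm:main} & $201$\\
Mapped, $\eta=0.01$ & Theorem~\ref{thm:main} & $4.98$\\
Mapped, $\eta=0$ & Theorem~\ref{thm:main} & $3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
We showed that the minimax regret of deploying a DT-trained policy, given the DT-BSM to accuracy $\eta$, is $2D+\epsilon+\frac{2\gamma}{1-\gamma}\min\{\eta,D\}$, and that a memoryless state mapping attains it. For direct transfer, we found the exact worst cases and an instance-wise bound whose horizon factor is computationally necessary.

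The mapping requires the value of $\pi$ in the DT and the computation of a bisimulation metric. To remove the horizon from the model term, it also requires accurate off-diagonal entries of the DT-BSM, which is substantial information about the real network. Theorem~\ref{thm:lower} shows that a less accurate estimate cannot give the same guarantee under any deployment rule. Evaluation on large wireless systems is left for future work.

\appendices
\section*{Appendix\\The Hardness of Tighter Bounds}
We prove Theorem~\ref{thm:inst}(b) by a reduction from Label Cover, using the standard technique of decoding short lists of labels.

An instance is a bipartite graph with sides $X$ and $Y$, in which all vertices of $X$ have the same positive degree, together with a map $\phi_{xy}:[k]\to[l]$ for each edge. A labeling $\ell$ assigns labels in $[k]$ to $X$ and labels in $[l]$ to $Y$. It satisfies the edge $xy$ if $\phi_{xy}(\ell(x))=\ell(y)$.

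\begin{lemma}[\cite{ALMSS,Raz,Feige}]\label{lem:LC}
For every $\delta>0$, there are $k$ and $l$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\delta$ of the edges.
\end{lemma}

\emph{Constants.} Let $p_*=(\lambda-1)/(H-1)\in[0,1)$ and $\Gamma(p)=1+\gamma/(1-\gamma p)$. Then $\Gamma(p_*)=(2H-\lambda)/(H+1-\lambda)$, so \eqref{eq:range} gives $\mu\Gamma(p_*)<H$. By continuity, choose $p\in(p_*,1)$ and $\nu>0$ with
\begin{equation}\label{eq:const}
\mu\big(\Gamma(p)+2\nu H^2\big)<H .
\end{equation}
Since $\lambda<1+(H-1)p$, we can choose an integer $q\ge2$ such that $\epsilon=1+(H-1)/q$ satisfies
\begin{equation}\label{eq:q}
\lambda\epsilon\le1+(H-1)p .
\end{equation}
Apply Lemma~\ref{lem:LC} with $\delta=\nu^3/q$.

\emph{Construction.} The actions are $\{0\}\cup[k]$. The states are the triples $(y,\omega,x)\in Y\times[q]^l\times X$ and an absorbing state $\bot$ with reward $0$. At a triple, both MDPs give reward $0$ for action $0$ and reward $-1$ for every other action. The transitions from $(y,\omega,x)$ are as follows.
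\begin{itemize}
\item In the DT, every action keeps $y$ and redraws $(\omega,x)$ uniformly.
\item In the real MDP, action $0$ leads to $\bot$. An action $a\in[k]$ leads to $(y',\omega',x')$, where $y'$ is a uniform neighbor of $x$, the vector $\omega'$ is uniform subject to $\omega'_{\phi_{xy'}(a)}=1$, and $x'$ is independent and uniform.
\end{itemize}
The construction has polynomial size, and $V^*_\re=V^*_\dt=0$.

Given $\pi$, call a triple \emph{active} if $\pi$ plays a nonzero action there. Let $m_y$ be the fraction of active triples among those with first coordinate $y$. Then
\begin{equation}\label{eq:LDT}
L^\pi_\dt(y,\omega,x)=\mathbf 1\{(y,\omega,x)\text{ is active}\}+(H-1)m_y .
\end{equation}

\emph{Completeness.} Suppose that $\ell$ satisfies all edges. Let $\pi$ play $\ell(x)$ if $\omega_{\ell(y)}=1$, and play $0$ otherwise. Then $m_y=1/q$ for every $y$, so $\|L^\pi_\dt\|=\epsilon$. In the real MDP, active triples lead only to active triples, so the regret from an active triple is $H$. Thus $\Phi(\epsilon)\ge H$.

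\emph{Soundness.} Suppose that every labeling satisfies at most a fraction $\delta$ of the edges, and let $\|L^\pi_\dt\|\le\lambda\epsilon$. If $m_y>0$, evaluating \eqref{eq:LDT} at an active triple and using \eqref{eq:q} gives $m_y\le p$. So $m_y\le p$ for every $y$.

Let $F_y(\omega)\in[0,1]$ be the fraction of $x$ for which $(y,\omega,x)$ is active. For uniform $\omega$, let $m_{y,j}=\EE[F_y\mid\omega_j=1]$. The functions
\[
\chi_j(\omega)=\frac{q\,\mathbf 1\{\omega_j=1\}-1}{\sqrt{q-1}},\qquad j\in[l],
\]
are orthonormal, and $\EE[F_y\chi_j]=(m_{y,j}-m_y)/\sqrt{q-1}$. Bessel's inequality gives $\sum_j(m_{y,j}-m_y)^2\le q$. Hence the list $J_y=\{j:m_{y,j}>p+\nu\}$ has at most $q/\nu^2$ elements.

With $y$ a uniform neighbor of $x$, define
\[
\psi(x)=\max_{a\in[k]}\Pr\{\phi_{xy}(a)\in J_y\}.
\]
Label each $x$ by a maximizer. Label each $y$ by a uniform element of $J_y$, or arbitrarily if $J_y$ is empty. The expected fraction of satisfied edges is at least $(\nu^2/q)\,\EE_x\psi(x)$, where $x$ is uniform. Therefore $\EE_x\psi(x)\le\delta q/\nu^2=\nu$.

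Run $\pi$ in the real MDP from any state, and let $z_n$ be the probability of being at an active triple at time $n$. The regret from that state is $\sum_{n\ge0}\gamma^nz_n$. From an active triple $(y,\omega,x)$ with action $a$, the next state is active with probability
\[
\EE_{y'}\,m_{y',\phi_{xy'}(a)}\le p+\nu+\psi(x).
\]
At each time $n\ge1$, given that the state is not $\bot$, its coordinate $x$ is uniform. Since $\psi\ge0$, it follows that
\[
z_{n+1}\le(p+\nu)z_n+\EE_x\psi(x)\le pz_n+2\nu,\qquad n\ge1 .
\]
Thus $Z=\sum_{n\ge1}\gamma^nz_n$ satisfies $Z\le\gamma+\gamma pZ+2\nu H$. The regret is therefore at most $1+Z\le\Gamma(p)+2\nu H^2$. By \eqref{eq:const}, $\mu\Phi(\lambda\epsilon)<H$.

Any number in $[\Phi(\epsilon),\mu\Phi(\lambda\epsilon)]$ is at least $H$ in the first case and less than $H$ in the second. Computing it solves the problem of Lemma~\ref{lem:LC}. \hfill$\square$

\end{document}
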